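# Minimising Expected Unserved Energy Using Rechargeable Storage Fleets Without Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the dispatch of heterogeneous storage units that recharge, may cross-charge, differ in efficiency and share a constrained network. Demand and outages are Markov-modulated, and supply is sufficient on average. A feedback policy that uses no forecast is shown to keep expected unserved energy within a constant factor of its perfect-foresight value, however far the energy capacities are scaled, for all fleet proportions outside finitely many hyperplanes. For every fleet, a risk target $\delta$ that is met with perfect foresight is met by the policy once $O(\log\log(1/\delta))$ is added to each capacity. A two-device example shows that this order is necessary. The risk is governed by finitely many linear forms in the capacities, which for a standard single-bus model reduce to a comparison of two $E$-$p$ curves. Dispatching and recharging by time-to-go can be exponentially worse.

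## I. Introduction

Adequacy studies decide how much storage a power system should procure, and their answers depend on how the storage is assumed to run. Many studies optimise each sampled history as a whole, which gives the operator perfect foresight. Others apply a rule that can be followed in real time but has no performance guarantee. The first approach understates expected energy-not-served (EENS), and the second may overstate it. Because shortfalls are rare, a small dispatch error can change EENS by a large factor.

Evans, Tindemans and Angeli [1] removed this gap for a single shortfall event (see also [2]). If devices only discharge and share one bus, then using them in order of time-to-go matches perfect foresight on every demand trace. The shortfall can then be read from the $E$-$p$ transform. For multi-year studies they added a recharging rule, without claiming optimality, and they left cross-charging and network constraints open.

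Later work gave special conditions for optimality with charging [3], approximate value-function policies for unequal efficiencies [4], and dispatch under partial availability [5]. The last of these lists multi-area and bidirectional operation as open questions. Recent comparisons of dispatch rules are numerical [6]. The cost of lacking foresight has been studied for worst-case signals [7] and in investment models [8].

For one battery, the risk decays exponentially with capacity at a known rate [9]. In queueing theory, policies that balance scaled delays or queue lengths attain the best exponential decay rate of overflow [10]–[12]. These results suggest that foresight should not change the exponent for a fleet. At storage size $B$, however, an exponent leaves a factor $e^{o(B)}$ in the risk undetermined. We are not aware of an earlier result for fleets that controls this factor, or that shows it can be unbounded.

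The contributions of this paper are the following:

- We construct a feedback policy that covers recharging, cross-charging, unequal efficiencies, outages and linear network constraints together.
- We prove that, for generic fleet proportions, it is within a constant factor of perfect foresight with the same fleet.
- We prove that $O(\log\log(1/\delta))$ extra capacity replaces perfect foresight for every fleet, and that this order cannot be reduced.
- We derive a linear sizing rule, and an $E$-$p$ adequacy test that accounts for recharging.
- We show that the combined discharge and recharge policy of [1] can have the wrong exponent.

The policy borrows the balancing of scaled states from [10]–[12] and the use of logarithmic safety stocks from [13], [14]. Its new feature is that one dispatch is exactly optimal for all nearly binding energy constraints at once.

## II. Problem Framework

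We consider a system operator who controls all devices. At each step the operator sees the current demand, generation and outages, and then chooses a dispatch. The benchmark is an operator who sees the whole trace in advance.

The network is linear, as in transport and DC power flow models. Shed demand and curtailed supply are non-negative slack variables at every bus, with no upper limit. Stored energy does not leak. Power ratings belong to the fixed system, and we study how risk depends on the energy capacities.

Uncertainty is driven by a finite Markov chain, which may be periodic and need not be observed. This includes the case study of [1], in which annual traces are sampled from finite libraries and generators fail and are repaired at constant rates.

## III. Mathematical Formulation

### A. Problem description

Devices $D_1,\dots,D_n$ have extractable energy capacities $\bar e\in\mathbb R^n_+$ and round-trip efficiencies $\eta_i\in(0,1]$. Steps $t=1,2,\dots$ have unit length. The data $\omega_t$ of step $t$ are:

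- a vector $P^r_t$ of net demands at the buses, negative in surplus;
- discharge and charge limits $\bar p_t,\bar q_t\in[0,b]^n$;
- a network matrix $H_t$, taken from a fixed finite set, and limits $f_t\ge0$.

Let $J$ be the matrix that assigns devices to buses. A *dispatch* consists of non-negative vectors of discharge $u$, charge $q$, shed demand $s$ and curtailed supply $v$, such that

$$u\le\bar p_t,\quad q\le\bar q_t,\quad \mathbf 1^Ty=0,\quad H_ty\le f_t,\qquad y\doteq J(u-q)+s-v-P^r_t. \tag{1}$$

Its *draw* $a$ has components $a_i\doteq u_i-\eta_iq_i$. The state $h_t$ is the energy missing from each device:

$$h_0=0,\qquad h_t=h_{t-1}+a_t,\qquad 0\le h_t\le\bar e. \tag{2}$$

On a single bus, cross-charging can be forbidden by setting $\bar q_t=0$ when $P^r_t>0$ and $\bar p_t=0$ otherwise.

Let $\sigma_t$ be the least value of $\mathbf 1^Ts$ subject to (1) alone. No amount of stored energy can avoid this shortfall. As in [6], we separate it from the energy-limited part $\Gamma_t\doteq\mathbf 1^Ts_t-\sigma_t\ge0$.

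**Definition III.1.** A policy is *causal* if its dispatch at step $t$ depends only on $\omega_1,\dots,\omega_t$ and on independent randomisation. The *causal risk* and the *perfect-foresight risk* are

$$\varepsilon(\bar e)\doteq\inf_{\text{causal}}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\Gamma_t,\qquad \varepsilon^*(\bar e)\doteq\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\min\sum_{t=1}^T\Gamma_t\Big],$$

where the minimum is over all schedules satisfying (1) and (2) on the realised trace.

Both risks are non-increasing in $\bar e$, and $\varepsilon^*\le\varepsilon$. Total EENS adds the same term $\mathbb E\sigma_t$ to each, so an upper bound on $\varepsilon/\varepsilon^*$ also bounds the ratio of total EENS.

### B. Cuts

Let $\mathcal A_t$ be the set of draws of dispatches with $\Gamma_t=0$. For weights $w\ge0$ define

$$X_t(w)\doteq\min_{a\in\mathcal A_t}w^Ta.$$

This is the least weighted energy that the fleet must give up at step $t$ to avoid further shedding. It is negative when the fleet can gain weighted energy.

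For a finite set $\mathcal G\subset\mathbb R^n$, a *cell* is a cone $\{w\ge0:\ \varsigma_g\,g^Tw\ge0\ \ \forall g\in\mathcal G\}$ with signs $\varsigma_g=\pm1$. The next lemma is standard polyhedral theory and is proved in Appendix A.

**Lemma III.2.** There are a finite set $\mathcal G$ and a constant $M$, depending only on $J$, the efficiencies and the network matrices, such that:

1. Each $\mathcal A_t$ is a polytope whose edges are parallel to coordinate axes or to members of $\mathcal G$.
2. If $w^\circ$ is in the relative interior of a cell, every minimiser of $(w^\circ)^Ta$ over $\mathcal A_t$ satisfies $w^Ta=X_t(w)$ for all $w$ in that cell.
3. Every dispatch satisfies $w^Ta\ge X_t(w)-M\Gamma_t$ for all $w\ge0$ with $\mathbf 1^Tw=1$.

Part 2 holds for any $\mathcal G$ satisfying part 1, and we fix one such set.

**Definition III.3.** A *cut* is a vector $w$ on an extreme ray of a cell, normalised so that $\mathbf 1^Tw=1$. The finite set of cuts is denoted by $\mathcal W$.

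Every coordinate vector is a cut. On a single bus with a common efficiency and no cross-charging, the cuts are the normalised indicators of sets of devices (Section V-B).

### C. Risk scales

Let $(\xi_t)$ be a stationary irreducible Markov chain on a finite set $\Xi$, with transition matrix $\Pi$. Given the chain, the $\omega_t$ are independent, and the law of $\omega_t$ depends only on $\xi_t$. We assume a *positive margin*:

$$\mathbb E X_t(w)<0\qquad\forall w\in\mathcal W. \tag{3}$$

If instead one of these means is positive, Lemma III.2(3) shows that the risk stays bounded away from zero at all capacities.

Let $\Lambda_w(\theta)$ be the logarithm of the spectral radius of the matrix with entries $\Pi(x,x')\,\mathbb E[e^{\theta X_t(w)}\mid\xi_t=x']$.

**Definition III.4.** The *risk scale* of a cut and the *adequacy index* of a fleet are

$$R(w)\doteq\frac1{\sup\{\theta>0:\Lambda_w(\theta)\le0\}}\in[0,\infty),\qquad I(\bar e)\doteq\min_{w\in\mathcal W:\,R(w)>0}\frac{w^T\bar e}{R(w)}. \tag{4}$$

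An empty minimum is $+\infty$. Cuts that attain the minimum are called *critical*.

For independent steps and $R(w)>0$, the scale solves $\mathbb E\,e^{X_t(w)/R(w)}=1$. Below, $c$ and $C$ are positive constants that may change between occurrences. Unless stated otherwise, they depend on the system but not on $\bar e$.

## IV. Dispatch Without Foresight

### A. Explicit feedback policy

Put

$$\beta\doteq1+\sum_{g\in\mathcal G}\|g\|_\infty,\qquad \varphi(w)\doteq\beta\,\mathbf 1^Tw+\sum_{g\in\mathcal G}|g^Tw|.$$

Let $\gamma\in(0,1]$ be the smallest non-zero value among all $w_i$ and $|g^Tw|$, with $w\in\mathcal W$ and $g\in\mathcal G$.

The parameters of the policy are *centres* $\hat h_k\in\mathbb R^n_+$ and *reserves* $K_k>0$ for $k=0,1,\dots$, with $K_k\to\infty$. Let $\mathcal T_k$ be the set of $h\in\mathbb R^n$ for which some $\lambda\in[-1,1]^{\mathcal G}$ satisfies

$$h\le\hat h_k+K_k\Big(\beta\mathbf 1+\sum_{g\in\mathcal G}\lambda_gg\Big). \tag{5}$$

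The *level* $\ell(h)$ is the least $k$ with $h\in\mathcal T_k$. It is finite and non-decreasing in $h$. At step $t$ the policy acts as follows:

1. Find $k=\ell(h_{t-1})$ and a vector $\lambda$ satisfying (5) for $h_{t-1}$.
2. Take the cell with $\varsigma_g=+1$ if $\lambda_g\ge0$ and $\varsigma_g=-1$ otherwise. Choose $w^\circ$ in its relative interior.
3. Among dispatches with $\Gamma_t=0$, choose one whose draw $a$ minimises $(w^\circ)^Ta$.
4. Set $h_t^+\doteq\max\{h_{t-1}+a,0\}$ and $h_t\doteq\min\{h_t^+,\bar e\}$, componentwise.

Ties are broken by a fixed measurable rule. Steps 1–3 require only linear programming.

Step 4 is feasible. A device that would overfill charges less, and the difference is curtailed at its bus. A device that would be overdrawn discharges less, and the difference is shed at its bus. Network injections are unchanged, and

$$\Gamma_t\le nb\cdot\mathbb 1[h_t^+\not\le\bar e]. \tag{6}$$

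### B. Energy-not-served under the policy

Define the thresholds $F_w(k)\doteq w^T\hat h_k+K_k\varphi(w)$. For $w\ge0$ this is the support function of the downward-closed polyhedron $\mathcal T_k$. It is linear in $w$ on each cell, so

$$h\in\mathcal T_k\iff w^Th\le F_w(k)\quad\forall w\in\mathcal W. \tag{7}$$

The next lemma says that the policy loses ground on a cut only when that cut is well below its threshold. It holds on every trace. The two lemmas of this subsection are proved in Appendices B and C.

**Lemma IV.1.** For every step $t$ and cut $w$, with $k=\ell(h_{t-1})$, at least one of the following holds:

$$w^Th_t^+=w^Th_{t-1}+X_t(w), \tag{8}$$

$$w^Th_t^+\le F_w(k)-\gamma K_k+2b. \tag{9}$$

**Lemma IV.2.** Fix $\rho>0$ with $\rho\ge\max_wR(w)$. There is a constant $A_1$, depending only on the system and $\rho$, with the following property. Suppose that

$$R(w)\le F_w(k+1)-F_w(k)\le\rho\quad\forall w\in\mathcal W,\ k\ge0,\qquad \sum_{k\ge0}e^{-\gamma K_k/\rho}\le\frac1{A_1}. \tag{10}$$

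If $\bar e\ge\hat h_N+2\beta K_N\mathbf 1$ for an integer $N\ge0$, then at every step

$$\mathbb P(\Gamma_t>0)\le A_1e^{-N},\qquad \mathbb E\Gamma_t\le nbA_1e^{-N}.$$

## V. Results on Expected Unserved Energy

### A. Comparison with perfect foresight

We first bound what foresight can achieve, and then show that the policy nearly attains this bound. The proofs are in Appendices D and E.

**Theorem V.1.** For all capacities, $\varepsilon^*(\bar e)\ge c\,e^{-I(\bar e)}$.

**Theorem V.2.** The policy of Section IV, with the parameters given in Appendix E, achieves the following bounds.

(a) Let $\hat e$ have positive components and exactly one critical cut. There is a constant $C_{\hat e}$ such that

$$\varepsilon(B\hat e)\le C_{\hat e}\,e^{-I(B\hat e)}\qquad\forall B\ge0.$$

(b) For all capacities $\bar e$ and all real $L$ with $2\le L\le I(\bar e)$,

$$\varepsilon\big(\bar e+C\ln L\cdot\mathbf 1\big)\le e^{-L}.$$

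Two distinct cuts can both be critical only on a hyperplane of capacity vectors. This gives the first main conclusion.

**Corollary V.3.** Suppose that some cut has $R(w)>0$. For every positive $\hat e$ outside finitely many hyperplanes,

$$\sup_{B\ge0}\ \frac{\varepsilon(B\hat e)}{\varepsilon^*(B\hat e)}<\infty.$$

The second main conclusion has no exceptional fleets.

**Corollary V.4.** For every $\bar e$ and every $\delta\in(0,e^{-2}]$,

$$\varepsilon^*(\bar e)\le\delta\quad\Longrightarrow\quad\varepsilon\big(\bar e+C\ln\ln(1/\delta)\cdot\mathbf 1\big)\le\delta.$$

*Proof.* Put $L=\ln(1/\delta)$. Theorem V.1 gives $I(\bar e)\ge L-C_1$ for a constant $C_1\ge0$. Adding $C_1\max_wR(w)$ to each capacity raises the index to at least $L$. Now apply Theorem V.2(b). ∎

These results also give a sizing rule. For positive unit costs $\pi$ of energy capacity, let

$$V\doteq\min\{\pi^Tr:\ r\ge0,\ w^Tr\ge R(w)\ \ \forall w\in\mathcal W\}.$$

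By Theorems V.1 and V.2(b), the least cost of meeting a target $\delta$ is $V\ln(1/\delta)+O(\ln\ln(1/\delta))$, with or without foresight. Several constraints may bind at the optimum of this linear programme, so fleets with tied cuts arise naturally in planning. Section VI-B shows that ties can make the extra capacity in Corollary V.4 necessary.

### B. Adequacy assessments in the $E$-$p$ space

We now take the setting of [1]: one bus, constant ratings, a common efficiency $\eta$ and no cross-charging. Suppose also that device $D_i$ has charge rating $\alpha\bar p_i$, with $\alpha$ common to all devices. Write $P_{\max}\doteq\sum_i\bar p_i$ and $x_+\doteq\max\{x,0\}$. The capacity curve used in [1] is

$$\Omega(p)\doteq\int_0^\infty\Big(\sum_i\bar p_i\,\mathbb 1[\tau<\bar e_i/\bar p_i]-p\Big)_+d\tau.$$

For $0\le p\le P_{\max}$ define

$$Y_t(p)\doteq\big(\min\{P^r_t,P_{\max}\}-p\big)_+-\eta\min\big\{(-P^r_t)_+,\ \alpha(P_{\max}-p)\big\}. \tag{11}$$

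The first term is the integrand of the $E$-$p$ transform of the request, capped at the fleet rating. The second credits recharging. Let $\mathcal R(p)$ be the risk scale of the process $Y_t(p)$, defined as in (4). The following theorem is proved in Appendix F.

**Theorem V.5.** In this setting (3) is equivalent to $\mathbb EY_t(0)<0$. The curve $\mathcal R$ is convex, and for every $L\ge0$,

$$I(\bar e)\ge L\iff\Omega(p)\ge L\,\mathcal R(p)\quad\forall p\in[0,P_{\max}].$$

Moreover, Steps 2 and 3 of the policy can be replaced by a merit order: discharge in ascending order of $h_i-\hat h_{k,i}$, and recharge in descending order of the same quantity.

Up to the additive terms above, a fleet therefore meets the target $\delta$ exactly when its capacity curve lies above $\ln(1/\delta)\,\mathcal R$. The centres used for Theorem V.2(a) are proportional to $\bar e$. The merit order then balances fractional states of charge, where the policy of [1] balances times-to-go.

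## VI. Worked Examples

### A. Dispatch and recharge by time-to-go

Take two lossless devices on one bus, with all ratings equal to 1. Requests are independent, equal to $1$ with probability $3/5$ and to $-2$ otherwise. Both single-device cuts have $X_t\le0$, and hence zero risk scale. Solving $3e^\theta+2e^{-2\theta}=5$ gives

$$I(\bar e)=\theta(\bar e_1+\bar e_2),\qquad \theta=\ln\frac{1+\sqrt7}{3}\approx0.195.$$

**Lemma VI.1.** Let $m=\lceil2\bar e_1\rceil+2$. Under the discharge and recharge policies of [1], the long-run EENS per step is at least $(3/5)^m/(3m)$, whatever the value of $\bar e_2$.

*Proof.* Let $x_2$ be the energy in $D_2$. When $x_2\ge\bar e_1+1$, that device serves a deficit alone, so the expected change of $x_2$ is at most $-1/5$. In all other states it is at most $2/5$. As $x_2$ is bounded, the expected fraction of steps with $x_2<\bar e_1+1$ has lower limit at least $1/3$.

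At such a step the fleet holds less than $2\bar e_1+1$. With probability $(3/5)^m$ the next $m$ requests are all deficits, and at least one unit is then unserved. Each step belongs to at most $m$ such windows. ∎

For $\bar e=(B,jB)$, the exponent of the time-to-go policy is thus at most $2\ln(5/3)B\approx1.02B$. Theorem V.2(a) gives the exponent $\theta(j+1)B$, which is larger for $j\ge5$. The ratio of the two exponents is unbounded in $j$. The reason is that time-to-go keeps the short device full, so its charge rating is idle while the long device drains.

### B. A fleet for which foresight matters

Take two lossless devices on one bus, with discharge ratings $(1,1)$ and charge ratings $(1,2)$. Put

$$\theta_1=\ln\tfrac43,\quad\theta_2=\ln2,\quad r_i=\frac1{\theta_i},\quad\theta=\frac1{r_1+r_2},\quad\mu=\frac{7-3e^{2\theta}-4e^{-3\theta}}{e^\theta-1}\approx1.425.$$

Requests are independent, with the law in Table I. Here $X^S$ denotes the least total draw from the set $S$ of devices.

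| $P^r$ | Probability | $X^{\{1\}}$ | $X^{\{2\}}$ | $X^{\{1,2\}}$ |
|---|---|---|---|---|
| $2$ | $3/(7+\mu)$ | $1$ | $1$ | $2$ |
| $1$ | $\mu/(7+\mu)$ | $0$ | $0$ | $1$ |
| $-3$ | $4/(7+\mu)$ | $-1$ | $-2$ | $-3$ |

*Table I. A system with three tied cuts.*

Direct substitution gives

$$\mathbb Ee^{\theta_1X^{\{1\}}}=\mathbb Ee^{\theta_2X^{\{2\}}}=\mathbb Ee^{\theta P^r}=1. \tag{12}$$

By strict convexity the three means are negative, so (3) holds. At $\bar e=Lr$ all three cuts are critical and $I(\bar e)=L$. The following theorem is proved in Appendix G.

**Theorem VI.2.** For this system, with or without cross-charging, and for all sufficiently large real $L$,

$$\varepsilon^*(Lr)\le Ce^{-L},\qquad\varepsilon(Lr)\ge c\,L\,e^{-L}.$$

**Corollary VI.3.** The exceptional hyperplanes in Corollary V.3 cannot be omitted, and the order $\ln\ln(1/\delta)$ in Corollary V.4 cannot be reduced.

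*Proof.* The first claim is immediate. For the second, take $\bar e=Lr$ and $\delta=Ce^{-L}$. Since $Lr+\Delta\mathbf 1\le(L+\Delta/r_2)r$, we have $\varepsilon(\bar e+\Delta\mathbf 1)\ge cLe^{-L-\Delta/r_2}$. This is at most $\delta$ only if $\Delta\ge r_2\ln L-O(1)$. ∎

## VII. Conclusions and Future Work

The exact optimality proved in [1] does not survive recharging, but a sharp approximate form of it does. It also survives cross-charging, unequal losses, outages and network constraints. Perfect foresight is worth a bounded factor in EENS for generic fleet proportions. In the worst case it is worth $\Theta(\log\log(1/\delta))$ units of capacity, against a total requirement of order $\log(1/\delta)$.

The constants have not been optimised. They depend on the network, the efficiencies and the memory of the weather process, including any seasonal cycle, and the number of cuts can be exponential in $n$. The results are therefore most informative for long-duration storage and strict targets. They do not show that the policy improves on time-to-go for present-day battery fleets. Numerically useful constants, and weather with long memory, remain open.

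## Appendix

### A. Proof of Lemma III.2

The dispatches with $\Gamma_t=0$ are the non-negative solutions of (1) with $\mathbf 1^Ts\le\sigma_t$. This set is non-empty. It is bounded, because $u$, $q$ and $s$ are bounded and the balance equation then bounds $v$. Its constraint matrix belongs to a fixed finite list.

Each edge of this polytope is parallel to the one-dimensional kernel of some set of rows of the matrix, so only finitely many directions occur. Let $\mathcal G$ contain the non-zero images of these directions under the map from dispatch to draw. An edge of $\mathcal A_t$ is the image of a face, and some edge of that face has a non-zero image. This proves part 1.

For part 2, take a vertex minimising $(w^\circ)^Ta$, and the direction $d$ of an edge leaving it. Then $(w^\circ)^Td\ge0$. By part 1, the form $w\mapsto w^Td$ is either non-negative or non-positive on the whole cell. In the second case it vanishes at the relative interior point $w^\circ$, and hence on the cell. So $w^Td\ge0$ for all such $d$, and the vertex minimises $w^Ta$. Every minimiser is a convex combination of such vertices.

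For part 3 we use Hoffman's theorem [15]. For a fixed matrix $Q$, the distance from a point $x$ to a non-empty set $\{x':Qx'\le m\}$ is at most $C_Q\|(Qx-m)_+\|$, with $C_Q$ independent of $m$. An arbitrary dispatch violates only the row $\mathbf 1^Ts\le\sigma_t$, and does so by $\Gamma_t$. Its draw is therefore within $M\Gamma_t$ of $\mathcal A_t$ in the maximum norm. ∎

### B. Proof of Lemma IV.1

Write $h=h_{t-1}$, and let $z\ge0$ be the right side of (5) minus $h$. Then

$$F_w(k)-w^Th=w^Tz+K_k\sum_g\big(|g^Tw|-\lambda_g\,g^Tw\big), \tag{A.1}$$

and every term on the right is non-negative. Call the cut $w$ *tight* if the left side is less than $\gamma K_k$.

If $w$ lies outside the cell chosen in Step 2, then some $g$ has $g^Tw\ne0$ and $\lambda_g\,g^Tw\le0$, so $w$ is not tight. Lemma III.2(2) now gives

$$w^Ta=X_t(w)\quad\text{for every tight cut }w. \tag{A.2}$$

This and $a\in\mathcal A_t$ are the only properties of Steps 2 and 3 that we use.

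In all cases $w^Th_t^+\le w^Th+b$, so (9) holds if $w$ is not tight. If $w$ is tight, (A.2) gives (8) unless $h_i+a_i<0$ for some $i$ with $w_i>0$. In that event $h_i<b$. Every component of the right side of (5) is at least $K_k$, so $z_i\ge K_k-b$. By (A.1),

$$F_w(k)-w^Th\ge w_i(K_k-b)\ge\gamma K_k-b,$$

and (9) follows. ∎

### C. Proof of Lemma IV.2

Fix a cut $w$. Write $Z(s,t]\doteq\sum_{\tau=s+1}^tX_\tau(w)$ and $Z_m\doteq Z(0,m]$. A subscript $x$ denotes conditioning on $\xi_0=x$.

We use the following standard facts about Markov additive processes [16, Ch. XI]. The function $\Lambda_w$ is smooth and convex, with $\Lambda_w(0)=0$ and $\Lambda_w'(0)=\mathbb EX_t(w)$. If $\psi_\theta$ is the positive right Perron eigenvector of the matrix defining $\Lambda_w(\theta)$, then

$$\psi_\theta(\xi_m)\,e^{\theta Z_m-m\Lambda_w(\theta)} \tag{A.3}$$

is a martingale. In particular, $\mathbb E_xe^{\theta Z_m}$ is within a factor independent of $m$ of $e^{m\Lambda_w(\theta)}$.

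By (3) and convexity, $\Lambda_w<0$ on $(0,1/R(w))$. If $R(w)>0$, then $\Lambda_w(1/R(w))=0$. Define

$$U_w(y)\doteq\sum_{m\ge0}\max_x\mathbb P_x(Z_m>y).$$

**Lemma A.1.** There is a constant $A\ge1$, depending only on the system and $\rho$, such that for all cuts $w$ and all real $y$:

1. $U_w(y)\le Ae^{-y/\rho}$;
2. $U_w(y)\le Ae^{-y/R(w)}$ if $R(w)>0$;
3. $U_w(y)=0$ if $R(w)=0$ and $y\ge A$.

*Proof.* If $\theta>0$ and $\Lambda_w(\theta)<0$, Markov's inequality and a geometric sum give $U_w(y)\le C_\theta e^{-\theta y}$. This proves part 1 when $\rho>R(w)$. The case $\rho=R(w)$ follows from part 2.

For part 2, put $\theta=1/R(w)$ and change measure by the martingale (A.3). Under the new law $\tilde{\mathbb P}_x$ the process is again Markov additive, and

$$\mathbb P_x(Z_m>y)\le C\,\tilde{\mathbb E}_x\big[e^{-\theta Z_m};\,Z_m>y\big].$$

We have $\tilde{\mathbb E}_xe^{-\theta Z_m/2}\le Ce^{m\Lambda_w(\theta/2)}$, so $\sum_m\tilde{\mathbb P}_x(Z_m\le1)\le C$. By the strong Markov property at the first visit, the expected number of visits of $Z$ to any unit interval is at most $C$ under $\tilde{\mathbb P}_x$. Summing over the intervals $(y+j,y+j+1]$ with $j\ge0$, and then over $x$, gives part 2.

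For part 3, give each state the weight $\operatorname{ess\,sup}(X_t(w)\mid\xi_t=x)$. A cycle of the chain with positive total weight would force $\Lambda_w(\theta)\to\infty$ as $\theta\to\infty$, contradicting $R(w)=0$. Deleting cycles from a path leaves at most $|\Xi|$ steps, so $Z_m\le b|\Xi|$ almost surely. ∎

Put $\kappa_j\doteq\gamma K_j-2b$ and $A_0\doteq2e|\mathcal W|A$. Choose $A_1\ge A_0$ large enough that (10) implies

$$\kappa_j\ge A\quad\forall j,\qquad A_0\sum_je^{-\kappa_j/\rho}\le1.$$

For all $j$, $k$ and $w$ we then have

$$U_w\big(F_w(k)-F_w(j)+\kappa_j\big)\le A\,e^{j-k}\,e^{-\kappa_j/\rho}. \tag{A.4}$$

For $k<j$, this follows from $F_w(k)-F_w(j)\ge-\rho(j-k)$ and part 1 of Lemma A.1. For $k\ge j$, it follows from $F_w(k)-F_w(j)\ge R(w)(k-j)$ and part 2 or part 3.

We now prove by induction on $t$ that

$$\mathbb P\big(\ell(h_t^+)\ge k\big)\le A_0e^{-k}\qquad\forall k\ge0. \tag{A.5}$$

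This is clear for $k=0$, and for $t=0$ with $h_0^+=0$. Suppose that $\ell(h_t^+)\ge k+1$. By (7), some cut has $w^Th_t^+>F_w(k)$. Recall that $h_\tau\le h_\tau^+$ at every step.

If (8) holds for $w$ at all steps up to $t$, then $Z(0,t]>F_w(k)$. Since $F_w(0)\ge K_0\ge\kappa_0$, inequality (A.4) with $j=0$ bounds the probability of this event by $Ae^{-k}$.

Otherwise let $s\le t$ be the last step at which (8) fails, and put $j=\ell(h_{s-1})$. Using (9) at step $s$ and (8) afterwards gives

$$Z(s,t]>F_w(k)-F_w(j)+\kappa_j. \tag{A.6}$$

We take a union bound over fixed values of $w$, $j$ and $s$. The event $\{\ell(h_{s-1})=j\}$ is determined before step $s$. By induction and monotonicity of $\ell$, it has probability at most $A_0e^{-j}$. Given the chain and the data up to step $s$, the sum $Z(s,t]$ has the law of $Z_{t-s}$ under $\mathbb P_{\xi_s}$. The sum over $s$ of the conditional probabilities of (A.6) is therefore bounded by (A.4). Hence

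$$\mathbb P\big(\ell(h_t^+)\ge k+1\big)\le|\mathcal W|Ae^{-k}\Big(1+A_0\sum_je^{-\kappa_j/\rho}\Big)\le2|\mathcal W|Ae^{-k}=A_0e^{-k-1},$$

which proves (A.5).

Finally, the sets $\mathcal T_k$ are nested, by (7) and (10). Every $h\in\mathcal T_N$ satisfies $h\le\hat h_N+2\beta K_N\mathbf 1\le\bar e$. So $h_t^+\not\le\bar e$ implies $\ell(h_t^+)>N$, and the lemma follows from (6) and (A.5). ∎

### D. Proof of Theorem V.1

We may assume that $I(\bar e)$ is finite. Let $w$ be a critical cut, and put $\theta=1/R(w)$ and $\psi=\psi_\theta$. Choose $D>0$ with $e^{-\theta D}\max\psi\le\frac12\min\psi$.

Divide time into consecutive blocks. A block ends when the sum of $X_t(w)$ since its start first becomes at most $-D$ or at least $w^T\bar e+1$. In the second case call the block *severe*.

Given the past, the expected length of a block is at most $U\doteq U_w(-D)$, which does not depend on $\bar e$. The martingale (A.3) is bounded within a block, so optional stopping gives

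$$\min\psi\le\tfrac12\min\psi+\max\psi\cdot e^{\theta(w^T\bar e+1+b)}\,\mathbb P(\text{severe}\mid\text{past}).$$

Each block is therefore severe with conditional probability at least $ce^{-I(\bar e)}$.

On a severe block $(s,t]$, Lemma III.2(3) shows that every schedule satisfies

$$w^T\bar e\ge w^T(h_t-h_s)\ge w^T\bar e+1-M\sum_{\tau=s+1}^t\Gamma_\tau.$$

So the block contributes at least $1/M$ to $\sum_\tau\Gamma_\tau$.

The blocks that start before time $T$ cover $(0,T]$, so their expected number is at least $T/U$. All but at most one of them end by time $T$. Thus

$$\mathbb E\Big[\min\sum_{t\le T}\Gamma_t\Big]\ge\frac1M\Big(\frac{c\,T}{U}\,e^{-I(\bar e)}-1\Big).$$

There are finitely many cuts, so the constants can be chosen independently of $w$. ∎

### E. Proof of Theorem V.2

*Part (a).* Let $w^*$ be the critical cut, and put $r=\hat e/I(\hat e)$. Then $(w^*)^Tr=R(w^*)$, and $w^Tr>R(w)$ for every other cut. Put $\chi=\varphi(w^*)/R(w^*)$. For an integer $N\ge0$ and constants $K,\nu>0$, define

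$$d_k=\min\{k,|N-k|\},\qquad K_k=K+\nu d_k,\qquad\hat h_k=(k-\chi\nu d_k)\,r.$$

The reserve is thus large at intermediate levels, and small when the fleet is nearly full or nearly empty. We have

$$F_w(k+1)-F_w(k)=w^Tr+\nu(d_{k+1}-d_k)\big(\varphi(w)-\chi\,w^Tr\big).$$

For $w^*$ this equals $R(w^*)$. Since $|d_{k+1}-d_k|\le1$, we can fix $\nu\le1/\chi$ so small that it is at least $R(w)$ for every other cut. Then $\hat h_k\ge0$, and the increments are bounded by some $\rho$ that is independent of $N$ and $K$.

The sequence $d_k$ takes each integer value at most three times, so

$$\sum_ke^{-\gamma K_k/\rho}\le\frac{3e^{-\gamma K/\rho}}{1-e^{-\gamma\nu/\rho}}.$$

Hence (10) holds for some $K$ independent of $N$.

Now $\hat h_N=Nr$, $K_N=K$ and $B\hat e=I(B\hat e)\,r$. Lemma IV.2 therefore applies with $N=\lfloor I(B\hat e)-2\beta K/\min_ir_i\rfloor$ whenever this is non-negative. If it is negative, then $I(B\hat e)$ is bounded, and the claim follows from $\varepsilon\le nb$.

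*Part (b).* Put $\bar r=\max_wR(w)/\gamma$ and $r_i=\min\{\bar e_i/L,\bar r\}$. Every cut satisfies $w^Tr\ge R(w)$. Indeed, if $r_i=\bar r$ for some $i$ with $w_i>0$, then $w^Tr\ge\gamma\bar r$. Otherwise $w^Tr=w^T\bar e/L\ge R(w)$.

Let $\rho=\bar r+2\beta$, take $A_1$ from Lemma IV.2, and define

$$N=\lceil L+\ln(1+nbA_1)\rceil,\qquad\hat h_k=kr,\qquad K_k=K+(k-N)_+.$$

Since $\varphi(w)\le2\beta$ for every cut, the increments of $F_w$ lie in $[R(w),\rho]$. Also

$$\sum_ke^{-\gamma K_k/\rho}\le(N+1+\rho/\gamma)\,e^{-\gamma K/\rho},$$

so (10) holds with some $K\le C\ln L$. Finally, $Nr+2\beta K\mathbf 1\le\bar e+C\ln L\cdot\mathbf 1$. Lemma IV.2 bounds the risk by $nbA_1e^{-N}\le e^{-L}$. ∎

### F. Proof of Theorem V.5

Write $\mathbf 1_S$ for the indicator vector of $S$, and $x(S)=\mathbf 1_S^Tx$. In deficit and in surplus respectively,

$$\mathcal A_t=\{0\le a\le\bar p:\ \mathbf 1^Ta\ge\min(P_t^r,P_{\max})\},\qquad\mathcal A_t=\{-\eta\alpha\bar p\le a\le0:\ \mathbf 1^Ta\ge\eta P_t^r\}.$$

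We may therefore take $\mathcal G=\{\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}:i<j\}$. The cells are order cones, the cuts are the vectors $\mathbf 1_S/|S|$, and $\gamma=1/n$. With $p_S\doteq P_{\max}-\bar p(S)$, direct minimisation gives $X_t(\mathbf 1_S)=Y_t(p_S)$.

The function $Y_t$ is convex in $p$ and vanishes at $P_{\max}$. So (3) is equivalent to $\mathbb EY_t(0)<0$.

To prove convexity of $\mathcal R$, let $p=\nu p_1+(1-\nu)p_2$ with $0<\nu<1$. Take $r_j>\mathcal R(p_j)$ and put $r=\nu r_1+(1-\nu)r_2$. Then

$$\frac{Y_t(p)}r\le\frac{\nu r_1}r\cdot\frac{Y_t(p_1)}{r_1}+\frac{(1-\nu)r_2}r\cdot\frac{Y_t(p_2)}{r_2}.$$

Hölder's inequality and the identity $\Lambda(\theta)=\lim_m m^{-1}\ln\mathbb Ee^{\theta Z_m}$ give $\mathcal R(p)\le r$. Now let $r_j\downarrow\mathcal R(p_j)$.

Risk scales are positively homogeneous, so $I(\bar e)\ge L$ means that $\bar e(S)\ge L\mathcal R(p_S)$ for all $S$. The definition of $\Omega$ gives $\Omega(p_S)\le\bar e(S)$, so the curve condition is sufficient. Equality holds when $S$ consists of the devices with the shortest durations, and $\Omega$ is linear between the corresponding values of $p$. Convexity of $\mathcal R$ then shows that the curve condition is necessary.

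For the merit order, let $k=\ell(h)$ and $z=h-\hat h_k$. Put $\Delta(S)=K_k\varphi(\mathbf 1_S)-z(S)$, which is non-negative for all $S$ by (7). Here $\varphi(\mathbf 1_S)=\beta|S|+|S|(n-|S|)$. For $i\in S$ and $j\notin S$,

$$\Delta(S\setminus\{i\})+\Delta(S\cup\{j\})-2\Delta(S)=z_i-z_j-2K_k.$$

If the cut of $S$ is tight, then $\Delta(S)<K_k$, and hence $z_i>z_j$. The merit order thus discharges $S$ last and recharges it first, which minimises $a(S)$. This is (A.2), so all the proofs above apply unchanged. ∎

### G. Proof of Theorem VI.2

In this example $\sigma_t=0$. We prove the first bound without cross-charging and the second with it, so both bounds hold in both regimes.

*Perfect foresight.* Form a flow network with nodes $(i,t)$ and one bus node per step. Identify each $(i,0)$ with the source, and join $(i,t-1)$ to $(i,t)$ with capacity $Lr_i$. At a deficit step, join each device node to the bus with capacity 1, and join the bus to the sink with capacity $P^r_t$. At a surplus step, join the source to the bus with capacity 3, and join the bus to each device node with capacity equal to its charge rating.

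Any flow gives a schedule that serves the value of the flow. Indeed, if devices start full and curtail when full, each always holds at least the flow on its storage arc.

For a source–sink cut, let $S_t$ be the set of devices on the sink side at step $t$, with $S_0=\emptyset$. Say that $i$ *enters* at $t$ if $i\in S_t\setminus S_{t-1}$. The max-flow min-cut theorem, after optimising the side of each bus node, gives

$$\min\sum_{t\le T}\Gamma_t\le\max_{(S_t)}\Big[\sum_{t\le T}X_t^{S_t}-\sum_iLr_i\cdot\#\{\text{entries of }i\}\Big],\qquad X^\emptyset_t=0.$$

The bracket is a sum of values of *excursions*, which are the maximal intervals on which $S_t\ne\emptyset$. An excursion is specified by its start, a word in the three non-empty sets with no immediate repetition, and a duration for each letter. Let $\mathcal N(y)$ be the expected number of possible excursions with a given start and value above $y$. Bounding the maximum by the sum of the positive parts of all excursion values gives

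$$\varepsilon^*(Lr)\le\int_0^\infty\mathcal N(y)\,dy.$$

We group the words by their number $k$ of entries. If $k\ge2$, both devices enter.

- For $k=1$ the word is $\{1\}$ or $\{2\}$. By Lemma A.1(2), these contribute at most $Ce^{-L-\theta y}$.
- For $k=2$ there are finitely many words. Each has entry cost $L/\theta$ and at most one letter $\{1,2\}$. If that letter is present, condition on the sums for the other letters and apply Lemma A.1(2) to it. If it is absent, apply Markov's inequality with exponent $\theta$. Each singleton letter then contributes a factor $\sum_m(\mathbb Ee^{\theta X^{\{i\}}})^m$, which is finite because $0<\theta<\theta_i$. The total is at most $Ce^{-L-\theta y}$.
- For $k\ge3$ the entry cost is at least $L(r_1+(k-1)r_2)$. Of any two successive changes of letter, at least one involves an entry, so the word has at most $2k$ letters. Fix $\theta'<\theta$ with $\theta'(r_1+2r_2)>1$. With exponent $\theta'$, every letter contributes a bounded factor. For large $L$ the total is at most
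$$\sum_{k\ge3}C^ke^{-\theta'L(r_1+(k-1)r_2)-\theta'y}\le Ce^{-L-\theta'y}.$$

Integration over $y$ gives $\varepsilon^*(Lr)\le Ce^{-L}$.

*Causal policies.* Any draw satisfies $(-1,-2)\le a\le(1,1)$ and $a_1+a_2\ge P^r-\Gamma$. Define a reference draw

$$\tilde a=\begin{cases}(1,1),&P^r=2,\\ (u,1-u)\ \text{ with }u=(a_1)_+,&P^r=1,\\ (-1,-2),&P^r=-3.\end{cases}$$

In each case

$$\mathbf 1^T\tilde a=P^r,\qquad\|(\tilde a-a)_+\|_1\le\Gamma. \tag{A.7}$$

By causality, the value $u\in[0,1]$ that would be used if $P^r_t=1$ is determined by the past and the randomisation.

Put $\alpha_i=\theta/\theta_i$, so that $\alpha_1+\alpha_2=1$. For $h\in\mathbb R^2$ define

$$x_i=\theta_ih_i,\qquad x_0=\alpha_1x_1+\alpha_2x_2=\theta(h_1+h_2),\qquad d=x_1-x_2,$$

$$G=L-x_0-\kappa|d|,\qquad\Phi(h)=e^{x_1}+e^{x_2}+e^{x_0}(1+\nu G_+).$$

The constants $\kappa,\nu>0$ are chosen below and do not depend on $L$.

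*Step 1: $\mathbb E\Phi(h+\tilde a)\ge\Phi(h)$ for all $h$ and $u$.* By (12), the term $e^{x_0}$ has zero drift. The drift of $e^{x_1}+e^{x_2}$ is

$$\mathbb P(P^r=1)\big[(e^{\theta_1u}-1)e^{x_1}+(e^{\theta_2(1-u)}-1)e^{x_2}\big]\ \ge\ c\,e^{x_0}\big[ue^{\alpha_2d}+(1-u)e^{-\alpha_1d}\big]. \tag{A.8}$$

Let $\tilde{\mathbb E}$ be expectation under the law of $P^r$ tilted by $e^{\theta P^r}$, and let $G'$ be the value of $G$ at $h+\tilde a$. The remaining drift is $\nu e^{x_0}(\tilde{\mathbb E}G'_+-G_+)$.

The change in $d$ is $\zeta=\theta_1\tilde a_1-\theta_2\tilde a_2$. It is non-constant and satisfies $|\zeta|\le2$. By (12), $\tilde{\mathbb E}e^{\alpha_2\zeta}=1$ when $u=0$, and $\tilde{\mathbb E}e^{-\alpha_1\zeta}=1$ when $u=1$. Strict convexity and continuity give $u_0,c_0>0$ such that

$$\tilde{\mathbb E}\zeta\le-c_0\ \text{ for }u\le u_0,\qquad\tilde{\mathbb E}\zeta\ge c_0\ \text{ for }u\ge1-u_0.$$

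Choose $\kappa$ with $\kappa c_0\ge\theta\,\tilde{\mathbb E}P^r$.

Suppose that $d\ge2$ and $u\le u_0$, or that $d\le-2$ and $u\ge1-u_0$. Then $\tilde{\mathbb E}G'\ge G$, and Jensen's inequality shows that the remaining drift is non-negative.

In every other case the right side of (A.8) is at least $c\min\{u_0,e^{-2}\}e^{x_0}$. The remaining drift is at least $-\nu(3\theta+2\kappa)e^{x_0}$. A sufficiently small $\nu$ completes Step 1. We also require $\nu(1+\kappa)\le\frac12\min_i\alpha_i$.

*Step 2: slopes of $\Phi$.* Consider the box $\mathcal Q=\prod_i[-2,Lr_i+2]$. Along each coordinate line $\Phi$ is continuous and piecewise smooth, with

$$\frac{\partial\Phi}{\partial x_i}\ge e^{x_0}\big[\alpha_i(1+\nu G_+)-\nu(1+\kappa)\big]\ge\tfrac12\alpha_i\,e^{x_0}(1+\nu G_+).$$

On $\mathcal Q$ we have $x_0\ge-4\theta$ and $|d|\le C(1+|x_0|)$. So either $G\ge L/2$ or $x_0\ge cL-C$. In both cases the slope is at least $cL$. The slope is also at most $Ce^L$, because $x_0,x_1,x_2\le L+C$ and $e^{x_0}(L-x_0)_+\le e^L$.

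*Step 3: summation.* Both $h_t$ and $h_{t-1}+\tilde a_t$ lie in $\mathcal Q$. Moving between them one coordinate at a time, Step 2 and (A.7) give

$$\Phi(h_t)-\Phi(h_{t-1}+\tilde a_t)\ge cL\|(a_t-\tilde a_t)_+\|_1-Ce^L\Gamma_t\ge cL(\mathbf 1^Ta_t-P_t^r)-Ce^L\Gamma_t.$$

Take expectations, apply Step 1 and sum over $t\le T$. Since $\sum_t\mathbf 1^Ta_t=\mathbf 1^Th_T\ge0$,

$$\mathbb E\Phi(h_T)-\Phi(0)\ge cLT\,|\mathbb EP^r|-Ce^L\sum_{t\le T}\mathbb E\Gamma_t.$$

The left side is bounded in $T$, and $\mathbb EP^r<0$. Dividing by $T$ and letting $T\to\infty$ gives $\varepsilon(Lr)\ge cLe^{-L}$. ∎
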